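\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bU}{\boldsymbol{U}}

\begin{document}

\title{The Rate-Memory Tradeoff for Caching\\ with Linear Intra-File Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holding $N$ files broadcasts to $K$ users, each with a cache of $M$ files. Yu, Maddah-Ali and Avestimehr determined the optimal average and peak rates when the caches hold uncoded bits. We ask what changes when each cached bit may be any linear combination of the bits of one file, with no restriction on delivery. For every fixed $N\ge2$ and $0<M<N$, we prove a converse which shows that such prefetching can improve the average rate (for uniform popularity) and the peak rate by only $O(1/K)$. We also show that the average rate does improve by $\Theta(1/K)$, so uncoded prefetching is strictly suboptimal at every such cache size once $K$ is large. The gain comes from repeated requests. If every requested file is requested at least $s$ times, a new scheme serves all $K$ users at the optimal uncoded rate of a system with only $K-s+1$ users. Within the linear intra-file class, this rate is exactly optimal for every demand type with two distinct requests, and for every type when the caches are large enough. For $N=2$ and $M\ge1$, it remains optimal when linear coding across files is also allowed.
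\end{abstract}

\section{Introduction}

In coded caching \cite{MN}, users fill their caches before their requests are known, and the server later uses the cached content to serve many of them with one transmission. The central problem is to find the smallest delivery rate for a given cache size.

For uncoded prefetching this problem is solved. Wan, Tuninetti and Piantanida \cite{WTP} found the peak rate when there are at least as many files as users. Yu, Maddah-Ali and Avestimehr \cite{YMA} found both the peak and the average rate for all parameters. They grouped demands into \emph{types}, according to how often each file is requested. The optimal rate of a type turned out to depend only on the number of distinct requested files, and one placement is optimal for all types at once.

Much less is known about coded prefetching. The rates of \cite{YMA} are optimal within a factor of $2.00884$, and exactly optimal in certain regimes with many files or very large caches \cite{YMA2}. Coding \emph{across} files improves them when the caches are small \cite{TC,GV}. Coding \emph{within} each file is known to help when the users cannot coordinate \cite{WU,RMM} or when some of them go offline \cite{MT}. It is natural to ask whether coding within files has any value in the basic centralized system, where every user is active. The genie argument of \cite{YMA} does not answer this, because it counts the users who store each bit, and a coded cache has no such counts.

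We study this question for linear intra-file prefetching and arbitrary, possibly nonlinear, delivery. Our contributions are as follows.
\begin{itemize}
\item We prove a converse for every demand type and all $N$, $K$ and $M$. For a fixed library and cache size, it matches the uncoded average and peak rates up to an additive $O(1/K)$.
\item We give a scheme in which repeated requests reduce the effective number of users. It beats the optimal uncoded average rate for every $N\ge2$, every $0<M<N$ and all large $K$. Together with the converse, this shows that the gain of linear intra-file coding is exactly of order $1/K$.
\item We find the exact tradeoff of every type with two distinct requests. It depends on how the users split between the two files, unlike the uncoded tradeoff. For two files, this gives the exact peak rate and the exact $1/K$ term of the average rate.
\end{itemize}
These results do not settle the unrestricted caching problem. All our converses assume linear prefetching, and only Section~\ref{sec:ext} allows coding across files. For $N\ge3$ we determine the order of the gain in average rate, but not its constant.

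Several earlier works are close to ours. Tian \cite{Tian} studied single demand types by computer-aided bounds and found codes tailored to a type in small systems; see also \cite{SGZT}. Tuninetti \cite{Tun1} proved a converse for intra-file (``row-wise'') placement when $M\le N/K$. She also embedded the scheme of \cite{YMA} into systems with offline users by means of Reed--Muller codes \cite{Tun2}. Our placement is an embedding of the same kind, and its algebra is that of determinant codes for distributed storage \cite{EM}. The difference is that here all the users are active, and the reduction in their effective number comes from common requests.

Our converse uses the uncrossing step of submodular optimization. For two requested files and linear delivery, it is in essence the rank bound for linear $(k+1,k,k)$ exact-repair regenerating codes of Prakash and Krishnan \cite{PK}, Elyasi, Mohajer and Tandon \cite{EMT}, and Duursma \cite{Duu}. The linear exact-repair problem has since been solved in general by Tian \cite{Tian2}. We put this bound in a form that allows arbitrary delivery and that can be iterated over any number of requested files.

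Section~\ref{sec:sys} defines the problem and Section~\ref{sec:main} states the main results. Section~\ref{sec:ach} describes the scheme and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:ext} extends the converse for two files to all linear prefetching.

\section{System Model and Problem Definition}\label{sec:sys}

\subsection{System Model}

The server stores $N$ independent files $W_1,\dots,W_N$, each uniform on $\mathbb{F}_2^F$. We regard $W=(W_1,\dots,W_N)$ as a uniform element of $V=V_1\oplus\dots\oplus V_N$, where $V_i\cong\mathbb{F}_2^F$ holds file $i$. Each of the $K$ users has a cache of $MF$ bits, with $M\in[0,N]$. Throughout,
\[
p=M/N,\qquad q=1-p .
\]

For a subspace $T\subseteq V$, we write $W/T$ for the coset of $T$ that contains $W$. Storing some linear combinations of the bits of $W$ is equivalent to storing $W/T$, where $T$ is their common kernel. We call $T$ \emph{split} if $T=\bigoplus_i(T\cap V_i)$.

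\begin{definition}
A \emph{linear prefetching} is a tuple $\bU=(U_1,\dots,U_K)$ of subspaces of $V$ with $\dim U_k\ge(N-M)F$. User $k$ stores $W/U_k$. The prefetching is \emph{intra-file} if every $U_k$ is split, that is, if each cached bit can be taken to involve a single file.
\end{definition}

Uncoded prefetching is the special case in which every $U_k$ is spanned by coordinate vectors. Different files may be coded differently and may occupy different amounts of memory.

In the delivery phase, user $k$ requests file $d_k$, and the demand $\bd=(d_1,\dots,d_K)$ is known to everyone. The server broadcasts a message $X$ of $RF$ bits, which may be any function of $W$. Each user applies an arbitrary decoder to $X$ and its cache.

\subsection{Problem Definition}

Let $R_\epsilon(\bd,\bU)$ be the smallest rate at which every user recovers its requested file with error probability at most $\epsilon$. The optimal average and peak rates are
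\[
R^*=\sup_{\epsilon>0}\limsup_{F\to\infty}\min_{\bU}\E_{\bd}\,R_\epsilon(\bd,\bU),\qquad
R^*_{\rm peak}=\sup_{\epsilon>0}\limsup_{F\to\infty}\min_{\bU}\max_{\bd}R_\epsilon(\bd,\bU),
\]
where $\bd$ is uniform on $\{1,\dots,N\}^K$. Unless stated otherwise, $\bU$ ranges over linear intra-file prefetchings.

Let $N_{\rm e}(\bd)$ be the number of distinct files in $\bd$. The \emph{type} of $\bd$ is the list $\bs=(s_1,\dots,s_n)$ of its nonzero request counts, where $n=N_{\rm e}(\bd)$ and $s_1\ge\dots\ge s_n\ge1$. We write $R_\epsilon(\bs,\bU)$ for the average of $R_\epsilon(\bd,\bU)$ over the demands of type $\bs$, and set
\[
R^*(\bs)=\sup_{\epsilon>0}\limsup_{F\to\infty}\min_{\bU}R_\epsilon(\bs,\bU).
\]

For integers $D\ge n\ge1$ and $p=t/D$ with $t\in\{0,\dots,D\}$, define
\begin{equation}\label{eq:r}
r_D(n)=\frac{\binom{D}{t+1}-\binom{D-n}{t+1}}{\binom Dt}
=\sum_{j=1}^{n}\frac{\binom{D-j}{t}}{\binom Dt}.
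\end{equation}
For other $p$, define $r_D(n)$ by linear interpolation. The main result of \cite{YMA} is that, when the prefetching is uncoded, the optimal rate of a type with $n$ distinct requests is $r_K(n)$, and the optimal average and peak rates are
\begin{equation}\label{eq:yma}
R_{\rm u}=\E_{\bd}\,r_K(N_{\rm e}(\bd)),\qquad R_{\rm u,peak}=r_K(\min\{N,K\}).
\end{equation}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $N\ge2$ and $0<M<N$, and let
\[
R_\infty=\sum_{j=1}^Nq^j,\qquad c=p\sum_{j=2}^N\binom j2q^{j-1}>0 .
\]
As $K\to\infty$, the uncoded rates $R_{\rm u}$ and $R_{\rm u,peak}$ both equal $R_\infty-c/K+O(K^{-2})$. Under linear intra-file prefetching and arbitrary delivery,
\begin{align}
R_\infty-\frac{Nc}{K}-O(K^{-4/3})&\le R^*\le R_\infty-\frac{N}{N-1}\cdot\frac cK+O(K^{-4/3}),\label{eq:avg}\\
R_\infty-\frac{(N-1)c}{K}-O(K^{-2})&\le R^*_{\rm peak}\le R_{\rm u,peak}.\label{eq:peak}
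\end{align}
The implied constants depend only on $N$ and $M$. In particular, $R_{\rm u}-R^*=\Theta(1/K)$, and $R^*<R_{\rm u}$ for all large $K$.
\end{theorem}

\begin{remark}
The limit $R_\infty$ is the decentralized uncoded rate of \cite{YMA} when all files are requested, and $c/K$ is what uncoded caches gain from coordination. Theorem~\ref{thm:main} shows that linear intra-file coding cannot lower the limit, at any cache size. For the average rate, it multiplies the second-order gain by a factor between $N/(N-1)$ and $N$. For two files the factor is exactly $2$:
\[
R^*=q+q^2-\frac{2pq}{K}+O(K^{-4/3}),\qquad R_{\rm u}=q+q^2-\frac{pq}{K}+O(K^{-2}).
\]
\end{remark}

\begin{remark}
The lower bounds of Theorem~\ref{thm:main} fail for small $M$ if coding across files is allowed. As $K\to\infty$, the scheme of \cite{TC} approaches the pairs $(M,R)=(m+(N-1)m^2,\,N(1-m))$ for $0\le m\le1$. This curve has slope $-N$ at $M=0$, whereas $R_\infty$ has slope $-(N+1)/2$. Thus a linear prefetching that gains at first order must mix different files.
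\end{remark}

Theorem~\ref{thm:main} is derived in the Appendix from the following non-asymptotic result and its proof. We write $x^+=\max\{x,0\}$.

\begin{theorem}\label{thm:type}
Consider any $N$, $K$, $M$ and any type $\bs=(s_1,\dots,s_n)$. Let
\[
D=K-s_n+1,\qquad p_l=p\prod_{i=1}^{l-1}\Big(1+\frac1{s_i}\Big)\quad(1\le l\le n).
\]
Under linear intra-file prefetching and arbitrary delivery,
\begin{equation}\label{eq:type}
\sum_{j=1}^n\prod_{l=1}^j(1-p_l)^+\;\le\;R^*(\bs)\;\le\;r_D(n).
\end{equation}
Moreover, $R^*(\bs)=r_D(n)$ whenever $n\le2$ or $M/N\ge1-2/D$.
\end{theorem}

\begin{remark}
In \cite{YMA}, common requests let the server omit some transmissions, which accounts for the dependence of $r_K(n)$ on $n$. With coded caches they have a second effect: $K$ is replaced by $K-s_n+1$. For a demand with two distinct requests, the optimal rate is that of an uncoded system with $s_1+1$ users. All but one of the users in the smaller group are served for free.
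\end{remark}

\begin{remark}
For $N=2$ and $K\ge2$, the type $(K-1,1)$ has $D=K$. Hence $R^*_{\rm peak}=R_{\rm u,peak}$ for every $M$. With two files, linear intra-file coding therefore never improves the peak rate, although it improves the average rate for large $K$.
\end{remark}

\section{The Proposed Caching Scheme}\label{sec:ach}

This section proves the upper bound in \eqref{eq:type}.

\subsection{Motivating Example}

Take four users and two files $A=(a_1,a_2,a_3)$ and $B=(b_1,b_2,b_3)$, with $M=4/3$. The users store the following combinations of $A$, and the same combinations of $B$:
\[
\text{user 1: }a_2,\,a_3;\qquad \text{user 2: }a_1,\,a_3;\qquad \text{user 3: }a_1,\,a_2;\qquad \text{user 4: }a_1\oplus a_2,\,a_1\oplus a_3 .
\]
Suppose that users 1 and 2 request $A$, and users 3 and 4 request $B$. The server sends the single bit $a_1\oplus a_2\oplus b_3$. Users 1 and 2 remove $b_3$ and obtain their missing bit of $A$. Users 3 and 4 remove $a_1\oplus a_2$ and obtain $b_3$, which completes $B$. The other demands of type $(2,2)$ are served in the same way.

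The rate is $1/3=r_3(2)$, a point that appears in Tian's study of this system \cite{Tian}. Uncoded prefetching needs $r_4(2)=7/18$. The saving is possible because the combination sent from $A$ has to be known only to the users who do \emph{not} request $A$, and there are only two of them.

\subsection{General Scheme}

\begin{lemma}\label{lem:ach}
For every $D\ge1$ there is a linear intra-file prefetching with the following property. Every demand of type $(s_1,\dots,s_n)$ with $K-s_n+1\le D$ can be served without error at rate $r_D(n)+o(1)$ as $F\to\infty$.
\end{lemma}

\begin{proof}
By memory sharing, we may assume that $p=t/D$ for an integer $t$. The $o(F)$ bits lost to rounding are left uncached and are sent directly.

Let $\mathbb{F}$ be a finite field of characteristic $2$ with at least $K$ elements. Maps that are linear over $\mathbb{F}$ are also linear over $\mathbb{F}_2$. Choose distinct $\alpha_1,\dots,\alpha_K\in\mathbb{F}$, let $E=\mathbb{F}^D$, and put
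\[
v_k=(1,\alpha_k,\dots,\alpha_k^{D-1})\in E .
\]
Cut the files into blocks of $\binom Dt$ field symbols, and treat each block position separately. We may then identify $W_i$ with an element of $\Lambda^tE^*$, that is, with an alternating $t$-linear form on $E$.

\emph{Prefetching.} For each file $i$, user $k$ stores the contraction $\iota_kW_i=W_i(v_k,\cdot,\dots,\cdot)$, which is zero if $t=0$. This is an alternating $(t-1)$-form on $E/\langle v_k\rangle$, so it occupies $\binom{D-1}{t-1}$ symbols. Each user thus stores the fraction $t/D$ of every file.

\emph{Delivery.} For each requested file $i$, consider the polynomial
\[
P_i(x)=\prod_{k:\,d_k\ne i}(x-\alpha_k).
\]
Its degree is at most $K-s_n\le D-1$. Its coefficients therefore define a linear form $\ell_i\in E^*$ with $\ell_i(v_k)=P_i(\alpha_k)$. In particular,
\begin{equation}\label{eq:support}
\ell_i(v_k)\ne0\iff d_k=i .
\end{equation}
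The server sends
\[
X=\sum_i\ell_i\wedge W_i\;\in\;\Lambda^{t+1}E^*,
\]
where the sum is over the $n$ requested files.

By \eqref{eq:support}, the forms $\ell_i$ are linearly independent. Extend them to a basis of $E^*$. In the induced basis of $\Lambda^{t+1}E^*$, the form $X$ has zero coefficient on every product that contains none of the $\ell_i$. It is therefore described by $\binom D{t+1}-\binom{D-n}{t+1}$ symbols, which gives the rate \eqref{eq:r}.

\emph{Decoding.} Contraction satisfies $\iota_k(\ell\wedge\omega)=\ell(v_k)\,\omega-\ell\wedge\iota_k\omega$. Combining this with \eqref{eq:support} gives
\[
\iota_kX+\sum_i\ell_i\wedge\iota_kW_i=\ell_{d_k}(v_k)\,W_{d_k}.
\]
User $k$ computes the left side from $X$ and its cache, and divides by the nonzero scalar $\ell_{d_k}(v_k)$.
\end{proof}

\begin{remark}
When $D=K$, the vectors $v_k$ form a basis, and in that basis the prefetching is the uncoded placement of \cite{MN}. When $D<K$ the vectors are dependent. In either case all users decode by the same formula, so the distinction in \cite{YMA} between leaders and other users is not needed.
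\end{remark}

\section{Converse}\label{sec:conv}

The argument has two ingredients. The entropy of the broadcast defines a submodular function on subspaces. Any list of subspaces can be sorted into a chain without increasing the sum of such a function, and this chain takes the place of the bit counts in \cite{YMA}. We apply the sorting step repeatedly, once for each group of users with a common request.

\subsection{The Broadcast as a Submodular Function}

Fix a linear prefetching, a demand $\bd$, and a message $X$ of rate $R=R_\epsilon(\bd,\bU)$ that meets the error requirement. Put $\eta=\epsilon+1/F$, and for each subspace $T\subseteq V$ let
\[
f(T)=\frac1F\,H(X\mid W/T).
\]

\begin{lemma}\label{lem:f}
The function $f$ has the following properties.
\begin{enumerate}
\item[(a)] It is nondecreasing, $f(0)=0$, and $f(V)\le R$.
\item[(b)] It is submodular: $f(T+T')+f(T\cap T')\le f(T)+f(T')$.
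\item[(c)] If $T\subseteq U_k$ and $T'=\{w\in T:w_{d_k}=0\}$, then
\[
f(T)\ge\frac{\dim T-\dim T'}{F}+f(T')-\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate.

For (b), note that $Ff(T)=H(X,W/T)-NF+\dim T$. The variables $(X,W/T)$ and $(X,W/T')$ are together equivalent to $(X,W/(T\cap T'))$, and each of them determines $(X,W/(T+T'))$. Submodularity of entropy and modularity of dimension give the claim.

For (c), the pair $(W/T,W_{d_k})$ is equivalent to $W/T'$. Hence
\[
Ff(T)=H(W_{d_k}\mid W/T)-H(W_{d_k}\mid X,W/T)+Ff(T').
\]
The first term equals $\dim T-\dim T'$. Since $W/T$ determines the cache of user $k$, the second entropy is at most $1+\epsilon F$ by Fano's inequality.
\end{proof}

\subsection{Sorting Subspaces}

Let $A_1,\dots,A_D$ be subspaces of a space $T$. Set $C_i^0=T$ for all $i$ and $C_0^m=0$ for $m\ge1$, and define
\begin{equation}\label{eq:sort}
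C_i^m=C_{i-1}^m+\big(C_{i-1}^{m-1}\cap A_i\big)\qquad(1\le i\le D,\ m\ge1).
\end{equation}
By induction on $i$, we have $C_i^0\supseteq C_i^1\supseteq C_i^2\supseteq\cdots$, and $C_i^m=0$ for $m>i$. The space $C_i^m$ depends only on $T$ and $A_1,\dots,A_i$. If all these spaces are split, so is $C_i^m$. For coordinate subspaces, $C_i^m$ is spanned by the coordinates that lie in at least $m$ of $A_1,\dots,A_i$.

\begin{lemma}\label{lem:sort}
\begin{enumerate}
\item[(a)] Let $h$ be submodular on a lattice of subspaces containing $0,T,A_1,\dots,A_D$, with $h(0)=0$. Then for $1\le i\le D$,
\[
\sum_{m=1}^ih(C_i^m)\le\sum_{k=1}^ih(A_k),
\]
with equality when $h$ is the dimension.
\item[(b)] For every integer $\sigma\ge0$,
\[
\sum_{1\le m\le i<D}\dim(C_i^m\cap A_{i+1})\ge\sigma\sum_{k=1}^D\dim A_k-\binom{\sigma+1}2\dim T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and write $E_m=C_{i-1}^m\cap A_i$, so that $E_0=A_i$ and $E_i=0$. The spaces $C_{i-1}^m$ and $E_{m-1}$ have sum $C_i^m$ and intersection $E_m$. Thus
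\begin{equation}\label{eq:step}
h(C_i^m)-h(C_{i-1}^m)\le h(E_{m-1})-h(E_m),
\end{equation}
with equality for the dimension. Summed over $m=1,\dots,i$, the right side telescopes to $h(A_i)$. Part (a) follows by induction on $i$.

For (b), take $h=\dim$ in \eqref{eq:step}, multiply by $m-1$, and sum over $m$. This gives
\[
\sum_m(m-1)\big(\dim C_i^m-\dim C_{i-1}^m\big)=\sum_{m=1}^{i-1}\dim(C_{i-1}^m\cap A_i).
\]
Summing over $i=1,\dots,D$ shows that the left side of (b) equals $\sum_{m\ge1}(m-1)\dim C_D^m$. Since $0\le\dim C_D^m\le\dim T$,
\[
\sum_{m\ge1}(m-1)\dim C_D^m\ge\sigma\sum_{m\ge1}\dim C_D^m-\sum_{m=1}^{\sigma}(\sigma+1-m)\dim T .
\]
By (a), the first sum on the right equals $\sum_k\dim A_k$.
\end{proof}

We will optimize over $\sigma$ using the function
\[
\psi(y)=\max_{\sigma\in\{0,1,2,\dots\}}\Big\{\sigma y-\binom{\sigma+1}2\Big\},\qquad y\ge0 .
\]
It is the linear interpolation of $\binom y2$ between the integers. It is nondecreasing, and $\psi(y)\ge y(y-1)/2$. From \eqref{eq:r},
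\begin{equation}\label{eq:r2}
r_D(2)=q+\psi(Dq)\Big/\binom D2 .
\end{equation}

\subsection{The Bound for a Demand Type}

\begin{lemma}\label{lem:key}
Let $\bU$ be a linear intra-file prefetching, and let $\bd$ be a demand of type $\bs$. Partition the requested files into nonempty blocks $B_1,\dots,B_b$, and let $g_l$ be the number of users whose request lies in $B_l$. Then there are numbers $1=u_0\ge u_1\ge\dots\ge u_b\ge0$, with $u_1\ge q$, such that
\begin{equation}\label{eq:sum}
R_\epsilon(\bs,\bU)\ge u_1+\dots+u_b-b\eta
\end{equation}
and, for $1\le l<b$ and every integer $\sigma\ge0$,
\begin{equation}\label{eq:rec}
\binom{g_l+1}2u_{l+1}\ge\sigma(g_l+1)u_l-\binom{\sigma+1}2u_{l-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_l=\{k:d_k\in B_l\}$ and $J_l=B_l\cup\dots\cup B_b$, with $J_{b+1}=\emptyset$. Let $\pi$ and $\tau$ be independent uniform permutations of the users and of the files. Consider the demand in which user $\pi(k)$ requests file $\tau(d_k)$. It is uniform among the demands of type $\bs$. Let $f$ be the function of Lemma~\ref{lem:f} for this random demand, so that $\E f(V)\le R_\epsilon(\bs,\bU)$.

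Write $Q_k=U_{\pi(k)}$. For a split subspace $T$, define
\[
|T|=\frac{\dim T}{NF},\qquad f_l(T)=f\Big(\bigoplus_{i\in\tau(J_l)}(T\cap V_i)\Big).
\]
Sums and intersections of split subspaces are taken file by file. Hence each $f_l$ is nondecreasing and submodular on split subspaces, and $f_{b+1}=0$.

\emph{Step 1: a random decreasing sequence of subspaces.} Put $T_0=V$. For $1\le l<b$, write $g=g_l$ and $G_l=\{k_1,\dots,k_g\}$, and fix some $k_{g+1}\in G_{l+1}$. Apply \eqref{eq:sort} to the subspaces
\[
A_j=T_{l-1}\cap Q_{k_j}\qquad(1\le j\le g+1)
\]
of $T_{l-1}$. Choose $(i,m)$ uniformly among the $\binom{g+1}2$ pairs with $1\le m\le i\le g$, independently of everything else, and set $T_l=C_i^m$.

Each $T_l$ is split and does not depend on $\tau$. It depends on $\pi$ only through the restriction of $\pi$ to $G_1\cup\dots\cup G_l$. Consequently, for $1\le l\le b$, the number
\[
u_l=\E\,|T_{l-1}\cap Q_k|
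\]
is the same for all $k\in G_l\cup\dots\cup G_b$. The memory constraint gives $u_1\ge q$.

Given $i$, the index $m$ is uniform on $\{1,\dots,i\}$. The equality case of Lemma~\ref{lem:sort}(a) therefore gives $\E|T_l|=u_l$ for $1\le l<b$. Also $|T_0|=1=u_0$. It follows that the sequence $u_l$ is nonincreasing.

\emph{Step 2: proof of \eqref{eq:rec}.} The space $C_i^m$ depends on $\pi$ only through the indices in $G_1\cup\dots\cup G_{l-1}\cup\{k_1,\dots,k_i\}$. Neither $k_{i+1}$ nor $k_{g+1}$ is among these. Since $\pi$ is uniform and $C_i^m\subseteq T_{l-1}$,
\[
\E\,|C_i^m\cap Q_{k_{g+1}}|=\E\,|C_i^m\cap Q_{k_{i+1}}|=\E\,|C_i^m\cap A_{i+1}| .
\]
The average of the left side over $(i,m)$ is $u_{l+1}$. Now apply Lemma~\ref{lem:sort}(b) with $D=g+1$ and take expectations. Since $\E|A_j|=u_l$ and $\E|T_{l-1}|=u_{l-1}$, we obtain \eqref{eq:rec}.

\emph{Step 3: proof of \eqref{eq:sum}.} Let $1\le l\le b$ and $k\in G_l$. User $\pi(k)$ requests file $\tau(d_k)$, which belongs to $\tau(J_l)$ but not to $\tau(J_{l+1})$. By monotonicity and Lemma~\ref{lem:f}(c),
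\[
f_l(T_{l-1})\ge f_l(T_{l-1}\cap Q_k)\ge\frac{\dim(T_{l-1}\cap Q_k\cap V_{\tau(d_k)})}F+f_{l+1}(T_{l-1}\cap Q_k)-\eta .
\]
The file $\tau(d_k)$ is uniform and independent of the split subspace $T_{l-1}\cap Q_k$. The dimension term therefore has expectation $u_l$. For $l=b$, this gives $\E f_b(T_{b-1})\ge u_b-\eta$.

For $l<b$, average the displayed inequality over $k\in\{k_1,\dots,k_i\}$. By Lemma~\ref{lem:sort}(a),
\[
\frac1i\sum_{j=1}^if_{l+1}(A_j)\ge\frac1i\sum_{m=1}^if_{l+1}(C_i^m).
\]
Taking expectations, including over $i$, yields
\[
\E f_l(T_{l-1})\ge u_l+\E f_{l+1}(T_l)-\eta .
\]
Adding these inequalities and using $\E f_1(T_0)\le\E f(V)\le R_\epsilon(\bs,\bU)$ proves \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
The upper bound is Lemma~\ref{lem:ach}.

For the lower bound, apply Lemma~\ref{lem:key} with one file in each block, so that $b=n$ and $g_l=s_l$. We claim that $u_l\ge(1-p_l)u_{l-1}$ for every $l$. For $l=1$ this says $u_1\ge q$. Assume it holds for some $l<n$. If $u_l=0$, the next case is trivial. Otherwise let $z=u_l/u_{l-1}\ge1-p_l$. Optimizing \eqref{eq:rec} over $\sigma$ gives
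\[
u_{l+1}\ge\frac{u_{l-1}\,\psi\big((s_l+1)z\big)}{\binom{s_l+1}2}
\ge u_l\,\frac{(s_l+1)z-1}{s_l}
=u_l\Big(1-(1-z)\Big(1+\frac1{s_l}\Big)\Big)\ge(1-p_{l+1})u_l .
\]
This proves the claim. Since the $u_l$ are nonnegative, \eqref{eq:sum} implies that every linear intra-file prefetching satisfies
\begin{equation}\label{eq:finite}
R_\epsilon(\bs,\bU)\ge\sum_{j=1}^n\prod_{l=1}^j(1-p_l)^+-n\eta .
\end{equation}
Letting $F\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:type}.

It remains to prove the cases of equality. If $n=1$, both sides of \eqref{eq:type} equal $q$. If $n\ge2$, use two blocks: $B_2$ consists of a least requested file, and $B_1$ contains the other requested files. Then $g_1+1=D$, and Lemma~\ref{lem:key} together with \eqref{eq:r2} gives
\[
R_\epsilon(\bs,\bU)\ge u_1+\psi(Du_1)\Big/\binom D2-2\eta\ge r_D(2)-2\eta .
\]
This matches the upper bound when $n=2$. It also matches when $p\ge1-2/D$, because the terms with $j\ge3$ in \eqref{eq:r} vanish for $t\ge D-2$.
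\end{proof}

\section{Extension to Coding Across Two Files}\label{sec:ext}

For two files and caches that hold at least one file, the intra-file assumption can be removed.

\begin{theorem}\label{thm:two}
Let $N=2$, $K\ge2$ and $1\le M\le2$, and let $\bU$ range over all linear prefetchings, with arbitrary delivery. Then every type $(s_1,s_2)$ has optimal rate $r_{s_1+1}(2)$. The optimal peak rate is $r_K(2)$, and for fixed $M$ the optimal average rate is $q+q^2-2pq/K+O(K^{-4/3})$.
\end{theorem}

\begin{proof}
Achievability follows from Lemma~\ref{lem:ach} and Theorem~\ref{thm:main}. The case $M=2$ is trivial, so assume $0<q\le1/2$. Let $D=s_1+1$.

Take independent uniform permutations $\pi$ and $\tau$ of the users and files. Let users $\pi(1),\dots,\pi(s_1)$ request file $\tau(1)$, and let the other users request file $\tau(2)$. Let $f$ be the function of Lemma~\ref{lem:f} for this demand. Define
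\[
A_k=U_{\pi(k)}\cap V_{\tau(2)},\qquad u=\frac{\E\dim A_k}F,\qquad q'=\frac{\E\dim U_{\pi(k)}}{2F}.
\]
Then $q'\ge q$ by the memory constraint. Also $u\le q'$, because $\dim(U\cap V_1)+\dim(U\cap V_2)\le\dim U$ for every subspace $U$.

Apply \eqref{eq:sort} to the subspaces $A_1,\dots,A_D$ of $V_{\tau(2)}$. For $k<D$, Lemma~\ref{lem:f} gives
\[
f(V)\ge f(U_{\pi(k)})\ge\frac{\dim U_{\pi(k)}-\dim A_k}F+f(A_k)-\eta .
\]
User $\pi(D)$ requests file $\tau(2)$, so the same lemma gives
\[
f(C_i^m)\ge f(C_i^m\cap A_D)\ge\frac{\dim(C_i^m\cap A_D)}F-\eta .
\]
For $i<D$, the uniformity of $\pi$ implies $\E\dim(C_i^m\cap A_D)=\E\dim(C_i^m\cap A_{i+1})$.

Sum the first inequality over all pairs $(k,i)$ with $1\le k\le i<D$. Apply Lemma~\ref{lem:sort}(a) for each $i$, then the second inequality, and then Lemma~\ref{lem:sort}(b). Taking expectations and dividing by $\binom D2$, we obtain
\[
R_\epsilon(\bs,\bU)\ge2q'-u+\frac{\sigma Du-\binom{\sigma+1}2}{\binom D2}-2\eta
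\]
for every integer $\sigma\ge0$.

Choose $\sigma=\lceil Dq\rceil-1$, which attains the maximum in the definition of $\psi(Dq)$. Since $q\le1/2$, we have $\sigma\le(D-1)/2$. The coefficient of $u$ on the right is $2\sigma/(D-1)-1\le0$, so we may replace $u$ by $q'$. The resulting expression increases with $q'$, so we may then replace $q'$ by $q$. By \eqref{eq:r2},
\[
R_\epsilon(\bs,\bU)\ge r_D(2)-2\eta .
\]

The type $(K-1,1)$ gives the peak rate. For the average rate, a uniform demand has $s_1=K/2+O(K^{2/3})$ except with probability $O(e^{-2K^{1/3}})$, and the expansion \eqref{eq:expand} of the Appendix applies with $D=s_1+1$.
\end{proof}

\section{Concluding Remarks}

For a fixed library, linear coding within files changes the optimal rates of \cite{YMA} by at most $O(1/K)$, and it changes the average rate by exactly this order. The improvement comes from a use of common requests that is not available to uncoded caches.

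Three questions remain open. The first is the constant in \eqref{eq:avg} for $N\ge3$. Each stage of our converse sorts the caches of only one group of users, and a tight bound may have to combine several groups. The second is whether linear intra-file coding ever lowers the peak rate when $N\ge3$. The third is whether the converse holds for nonlinear prefetching. Our proof uses the sum of two kernels, which corresponds to the common information of two caches, and general random variables do not provide such an object.

\appendix[Proof of Theorem~\ref{thm:main}]

Throughout, $N$ and $p\in(0,1)$ are fixed. For large $D$ and $p'=t/D$ close to $p$, formula \eqref{eq:r} with $n=N$ can be written as
\[
\sum_{j=1}^N\prod_{l=0}^{j-1}\Big(1-\frac{p'D}{D-l}\Big).
\]
This is a polynomial in $p'$ whose second derivative on $[0,1]$ is bounded independently of $D$. Linear interpolation at spacing $1/D$ therefore changes it by $O(D^{-2})$. Since $1-pD/(D-l)=q-pl/D+O(D^{-2})$, we obtain
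\begin{equation}\label{eq:expand}
r_D(N)=R_\infty-\frac cD+O(D^{-2}).
\end{equation}
Similarly, suppose that a type has $n=N$ and $s_1,\dots,s_{N-1}\ge g$. Then $p_l\le p+p(l-1)/g+O(g^{-2})$, and \eqref{eq:finite} gives, for every linear intra-file prefetching,
\begin{equation}\label{eq:lower}
R_\epsilon(\bs,\bU)\ge R_\infty-\frac cg-O(g^{-2})-N\eta .
\end{equation}

Call a demand \emph{balanced} if every file is requested by at least $g=K/N-K^{2/3}$ users. By Hoeffding's inequality, a uniform demand fails to be balanced with probability at most $Ne^{-2K^{1/3}}$. For large $K$, a balanced demand has $N_{\rm e}(\bd)=N$.

\emph{Uncoded rates.} All the rates in \eqref{eq:yma} are at most $N$. Applying \eqref{eq:expand} with $D=K$ shows that $R_{\rm u}$ and $R_{\rm u,peak}$ both equal $R_\infty-c/K+O(K^{-2})$.

\emph{Average rate, upper bound.} Use the prefetching of Lemma~\ref{lem:ach} with
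\[
D=\lceil K-g\rceil+1=\frac{N-1}N\,K+O(K^{2/3}).
\]
This one prefetching serves every balanced demand at rate $r_D(N)$. For any other demand, the server sends the whole library. Hence $R^*\le r_D(N)+N^2e^{-2K^{1/3}}$, and \eqref{eq:expand} gives the upper bound in \eqref{eq:avg}.

\emph{Average rate, lower bound.} Whether a demand is balanced depends only on its type. Inequality \eqref{eq:lower} applies to each balanced type, with $1/g=N/K+O(K^{-4/3})$. Average over the types, bounding the rate of the unbalanced ones by zero. Letting $F\to\infty$ and then $\epsilon\to0$ gives the lower bound in \eqref{eq:avg}.

\emph{Peak rate.} Uncoded prefetching is linear and intra-file, so $R^*_{\rm peak}\le R_{\rm u,peak}$. For the lower bound, let $g'=\lfloor(K-1)/(N-1)\rfloor$. Consider the type in which $N-1$ files are requested $g'$ times each, and the remaining users request the last file. The peak rate is at least the average rate of this type. Inequality \eqref{eq:lower}, with $1/g'=(N-1)/K+O(K^{-2})$, gives \eqref{eq:peak}. \hfill$\square$

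\end{document}
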